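# The Cost of Patient Choice in Kidney Allocation: A Linear Program for the Second-Best Regret Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast a growing transplant system can approach full efficiency when patients may refuse kidneys without penalty. The model has $n$ patients with independent, identically distributed types, a Poisson stream of $n$ kidneys in expectation, and an arbitrary bounded reward function. Patients do not discount, and the planner may use lotteries. Regret is the shortfall per patient from the optimal fractional assignment. We derive a static linear program that bounds every incentive compatible policy. In every market, its gap and the optimal regret decay with the same exponent, up to the ceiling of $1/2$ set by random supply. The policy that attains this exponent offers each kidney once and makes acceptance a dominant strategy. Two sharp consequences follow. If regret without choice is $O(n^{-\alpha})$, where $0<\alpha\le1$, then regret with choice is at most $n^{-\alpha/(1+\alpha)+o(1)}$, and for each $\alpha$ a fixed market attains this rate. If rewards are Lipschitz in $d\ge2$ bounded patient attributes, regret with choice is at most $n^{-1/d+o(1)}$, an exponent that even perfect hindsight cannot improve over this class.

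*Subject classifications:* kidney allocation: patient choice, incentive compatibility; stochastic assignment: regret; linear programming.

## 1. Introduction

A transplant candidate who is offered a kidney may turn it down and stay on the waiting list. This right protects the candidate, but it limits what the planner can do. A kidney can be placed only with someone who expects nothing better, and those expectations are created by the allocation policy itself.

Su and Zenios (2005) brought this constraint into the sequential assignment model of Derman et al. (1972). They gave a condition under which a static partition of the kidney types is asymptotically never refused, and they optimized over the partitions that satisfy it. In their simulations, the resulting second-best policy was almost as good as the first-best.

The reward in those simulations is a count of tissue matches, so each patient can be promised a single value. This does not carry over to general rewards. Without discounting, their condition forces the reward to be constant on each assignment domain. They also leave open how many patient types to distinguish, and whether refused kidneys should be offered again. Behind these questions lies a more basic one: *when patients may all differ from one another, how much does choice cost under the best of all policies?*

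We answer this question at the level of regret exponents, for i.i.d. patient types, Poisson kidney arrivals, and patients who do not discount. The analysis has two steps. First, we show that every policy that respects patient choice satisfies one family of linear inequalities. Adding these to the assignment problem gives a static linear program. Second, we convert solutions of the program into a dynamic policy whose offers are always accepted. The program therefore determines the optimal regret exponent of each market, up to the ceiling of $1/2$ (Theorem 1). No continuity, ordering, or clustering of types is assumed.

The program then shows when choice is expensive. In the worst case, choice turns a regret exponent $\alpha\in(0,1]$ into exactly $\alpha/(1+\alpha)$ (Theorem 2). For instance, there is a market whose total regret is bounded without choice and is $n^{1/2+o(1)}$ with it. On the other hand, choice leaves the worst-case exponent unchanged when rewards are Lipschitz in $d\ge2$ patient attributes (Theorem 3).

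The closest quantitative results concern agents who must accept their assignments. Kanoria (2021) obtains optimal rates for dynamic matching of uniform points in a cube. Chen et al. (2026) study general i.i.d. supply and demand, and we adopt their notion of regret. Zilberstein et al. (2026) cluster transplant patients and trade cluster size against variation within clusters.

A separate literature studies refusals on waiting lists. Hassin (1985) and Su and Zenios (2004) show, for identical agents, that losing priority over time can correct incentives. Castro et al. (2021) obtain first-best throughput without penalties for a continuum of identical workers. Shi and Yin (2022) characterize waiting lists that eliminate organ waste. Agarwal et al. (2021) and Ata et al. (2021) optimize kidney allocation in steady-state models with strategic patients. We know of no earlier result that gives the optimal rate of convergence under penalty-free refusal for general heterogeneous rewards.

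Several ideas in the proofs are borrowed. Single-agent relaxations with constraints in expectation are standard in mechanism design (Alaei 2014). Transport with a bound on the density is studied by Korman and McCann (2015). The quantile bound in Lemma 1 is of the kind that Blackwell and Dubins (1963) found for martingales. Correcting fluctuations at successively coarser scales goes back to Ajtai et al. (1984), although here there is no geometry to supply the scales.

Section 2 presents the model, and §3 the linear program and the main theorem. Section 4 develops its implications, §5 discusses extensions and limitations, and §6 concludes. All proofs are in the appendix.

## 2. Problem Formulation

### 2.1. Basic Model

A *market* consists of a distribution $Q$ of patient types on $\mathcal Y$, a distribution $P$ of kidney types on $\mathcal X$, and a measurable reward function $R:\mathcal Y\times\mathcal X\to[0,1]$. Both spaces are standard Borel.

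At size $n$, there are $n$ patients with types $Y_1,\dots,Y_n$, drawn independently from $Q$ and observed at time $0$. Kidneys arrive during $[0,1]$ as an independent Poisson process of rate $n$, with types drawn from $P$. Each kidney is transplanted on arrival or lost. Patient $i$ earns $Z_i=R(Y_i,x)$ if she receives kidney $x$, and $Z_i=0$ if she receives none. Unequal supply and demand can be represented by types with zero reward.

Let $\mathcal F_t$ be the history at time $t$. It includes the outcomes of the planner's lotteries but carries no information on future arrivals. A *policy* specifies predictable probabilities $g_i(t,x)$ that a kidney $x$ arriving at time $t$ is transplanted into patient $i$. They sum to at most one, and $g_i$ vanishes after patient $i$ has been transplanted. The *value* of the policy is $n^{-1}\sum_iE[Z_i]$.

### 2.2. A Model for Patient Choice

Just before time $t$, patient $i$ expects $U_i(t)=E[Z_i\mid\mathcal F_{t-}]$. Refusal is *without penalty* if it leaves her at least as well off as if the kidney had never arrived. She can then secure $U_i(t)$ by refusing.

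**Definition 1.** A policy is *incentive compatible* if, almost surely for almost every $(t,x)$,
$$g_i(t,x)>0\quad\Longrightarrow\quad R(Y_i,x)\ge U_i(t).\tag{1}$$

Condition (1) concerns completed transplants. It is necessary for any mechanism without penalties, however many times that mechanism offers a kidney.

Let $W_{\rm sb}(n)$, the second-best value, be the supremum over incentive compatible policies. Let $W_{\rm fb}(n)$, the first-best value, be the supremum over all policies. Let $W_{\rm ph}(n)$ be the value with perfect hindsight. Finally, let
$$V^*=\sup\Big\{\int R\,d\pi:\ \pi\text{ has marginals }Q\text{ and }P\Big\}$$
be the value of the optimal fractional assignment. The expected empirical measure of any matching, divided by $n$, has marginals at most $Q$ and $P$. Hence
$$W_{\rm sb}(n)\le W_{\rm fb}(n)\le W_{\rm ph}(n)\le V^*.$$
The *regret* is $\Delta_{\rm sb}(n)=V^*-W_{\rm sb}(n)$, and $\Delta_{\rm fb}$ and $\Delta_{\rm ph}$ are defined in the same way.

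## 3. Asymptotic Analysis of the Second-Best

### 3.1. The Linear Program

Consider a static plan in which a patient of type $y$ receives a kidney in $dx$ with probability $\varphi(y,x)P(dx)$. Let $Z_y$ be her reward, which is zero if she receives nothing. Her expected shortfall below a level $c\ge0$ is
$$G_y(c)=E(c-Z_y)^+=c-\int\min\{c,R(y,x)\}\,\varphi(y,x)\,P(dx).$$
This is affine in $\varphi$. For $k\ge1$, define the program $\mathrm{LP}(k)$ by
$$S(k)=\sup_{\varphi\ge0}\iint R(y,x)\,\varphi(y,x)\,Q(dy)\,P(dx)\tag{2}$$
such that
$$\int\varphi(y,x)\,P(dx)\le1\quad\forall y,\qquad\int\varphi(y,x)\,Q(dy)\le1\quad\forall x,\tag{3}$$
$$\big(c-R(y,x)\big)\,\varphi(y,x)\le k\,G_y(c)\quad\forall y,\ x,\ c\ge0.\tag{4}$$
Write $\Gamma(k)=V^*-S(k)$ for its gap.

The parameter $k$ represents market size. Letting $c\to\infty$ in (4) gives $\varphi\le k$, which says that a patient cannot receive a kidney type more often than it arrives.

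Finite values of $c$ carry the incentives. To collect kidney $x$ with density $\varphi$, a patient must be willing to take it for at least a fraction $\varphi/k$ of the horizon. Throughout that time her prospects are at most $R(y,x)$. Low prospects must be borne out by low outcomes, and $G_y$ measures how many low outcomes the plan contains.

### 3.2. Main Result

Call a policy *refusal-proof* if it has three properties:

- Each kidney is offered to at most one patient.
- A refused kidney is treated as though it had never arrived.
- Accepting is optimal at every offer, whatever the other patients do.

**Theorem 1.**

(i) *In every market, $W_{\rm sb}(n)\le S(n)$.*

(ii) *For every $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, with the following property. For every market and every $n$, there is a refusal-proof policy that satisfies (1) and whose value $W$ obeys, for all $v\in[0,1]$,*
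$$v-W\le C_\varepsilon\,n^{\varepsilon}\max\Big\{n^{-1/2},\ \sup_{1\le k\le n}\sqrt{k/n}\,\big(v-S(k)\big)\Big\}.\tag{5}$$

Taking $v=V^*$ bounds the second-best regret on both sides in terms of $\Gamma$. For a nonnegative sequence $f$, define its *exponent* by $\mathsf e(f)=\liminf_n\,(-\ln f(n)/\ln n)$.

**Corollary 1.** *In every market, $W_{\rm sb}(n)$ and $W_{\rm ph}(n)$ converge to the same limit, and*
$$\min\{\mathsf e(\Delta_{\rm sb}),\tfrac12\}=\min\{\mathsf e(\Gamma),\tfrac12\}.$$

The ceiling of $1/2$ cannot be removed. If $R\equiv1$, then $\Gamma\equiv0$, but randomness in the number of kidneys causes regret of order $n^{-1/2}$.

### 3.3. Structure of the Policy

We outline the construction here and give the details in the appendix.

Each patient is placed on a *ladder* of reward bands. On each rung she is offered only kidneys in that band, and the lower end of the band is an upper bound on her prospects. Lotteries move her between rungs and may end her candidacy. They operate in the same way whether or not she has refused an offer. Constraint (4) guarantees that a ladder with $O(\ln^2n)$ rungs delivers the planned distribution of kidneys, up to a reward loss of $O(1/n)$.

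Independent ladders balance supply and demand only on average. To control the fluctuations, we split the patients into a bounded number of groups of rapidly decreasing size. Smaller groups follow solutions of $\mathrm{LP}(k)$ with smaller $k$, so their claims are spread more widely over the kidney types. Each group adjusts its claims to cancel the imbalance left by its predecessors. The adjustment creates a new imbalance at later times, but the new one is an average of the old one and is much smaller.

## 4. Implications of Patient Choice

### 4.1. The Largest Possible Cost of Choice

**Theorem 2.** *Let $0<\alpha\le1$.*

(i) *If $\Delta_{\rm ph}(n)=O(n^{-\alpha})$, and in particular if $\Delta_{\rm fb}(n)=O(n^{-\alpha})$, then $\Delta_{\rm sb}(n)\le n^{-\alpha/(1+\alpha)+o(1)}$.*

(ii) *There are a market, independent of $n$, and a constant $c_0>0$ such that $\Delta_{\rm fb}(n)=O(n^{-\alpha})$ and, for all large $n$,*
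$$\Delta_{\rm sb}(n)\ge c_0\,n^{-\alpha/(1+\alpha)}/\ln^2n.$$

**Illustrative Example.** The market in part (ii) has special patient types $A_1,A_2,\dots$ and an ordinary type $B$. Type $A_j$ has probability $w_j$, proportional to $1/(j\ln^2(j+1))$, with $\sum_jw_j=1/4$. Type $B$ has probability $3/4$.

A kidney is *standard* with probability $1/2$. It is a *marginal kidney of class $j$* with probability $p_j=w_j^{1+\alpha}/4$. All other kidneys have zero reward.

**Table 1.** Rewards in the example.

| Patient type | Standard kidney | Marginal kidney of class $j$ |
|---|---|---|
| $A_j$ | $1$ | $1/2$ |
| $A_h$, $h\ne j$ | $1$ | $0$ |
| $B$ | $3/4$ | $0$ |

The planner wants a special patient to take her marginal kidney, because this frees a standard kidney for an ordinary patient. She will agree only if she faces a substantial risk of receiving nothing. When her marginal kidneys are rare, she must be exposed to that risk before anyone knows whether one will arrive. Once $np_j\le1/4$, the cost of the exposure cancels the whole benefit of class $j$.

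### 4.2. Patients with Similar Rewards

Say that a market has *patient dimension at most $d$* if there is a constant $A$ with the following property. For each $\eta\in(0,1]$, the space $\mathcal Y$ can be divided into at most $A\eta^{-d}$ measurable cells such that
$$\sup_x|R(y,x)-R(y',x)|\le\eta\quad\text{whenever $y$ and $y'$ share a cell.}$$
This holds if $\mathcal Y=[0,1]^d$ and $R$ is Lipschitz in $y$, uniformly in $x$. The kidney space is unrestricted.

**Theorem 3.** *If the patient dimension is at most $d$, where $d\ge2$, then*
$$\Gamma(k)=O\big((\ln k/k)^{1/d}\big)\qquad\text{and}\qquad\Delta_{\rm sb}(n)\le n^{-1/d+o(1)}.$$
*For every integer $d\ge2$, some such market has $\Delta_{\rm ph}(n)\ge c_0n^{-1/d}$ for all $n$, with $c_0>0$.*

With $\alpha=1/d$, Theorem 2 gives the exponent $1/(d+1)$. In the worst case, therefore, choice acts like one more attribute on which patients and kidneys must be matched. Theorem 3 shows that this extra attribute disappears when nearby patients can stand in for one another. Its proof does not settle on one number of patient types. It uses fine clusters for most kidneys and passes the least attractive kidneys of each cluster to coarser ones.

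## 5. Extensions and Limitations

The proof of Theorem 1(i) uses (1) only through the averaged inequality
$$E\big[g_i(t,x)\,(R(Y_i,x)-U_i(t))\mid Y_i\big]\ge0.$$
The bound therefore survives if the planner hides the state of the list, provided that patients know their own type, the time, and the kidney offered. Below the ceiling of $1/2$, neither such concealment nor repeated offers can improve the exponent, as long as refusal is without penalty in the sense of §2.2.

The policy of Theorem 1(ii) remains refusal-proof if patients discount, even at private rates, because discounting only lowers the value of waiting. The lower bounds on second-best regret assume no discounting.

The model omits patient arrivals, deaths, and private information about rewards, and it treats $P$, $Q$, and $R$ as known. The constant $C_\varepsilon$ is large, and exponents above $1/2$ are not characterized. Finally, the policy may end a candidacy by lottery. The resulting welfare loss is included in (5), but whether such lotteries are acceptable is a separate question.

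## 6. Concluding Remarks

In this model, the right to refuse costs nothing per patient in the limit, but it can slow the approach to that limit by a power of the market size. Up to the ceiling of $1/2$, the resulting exponent can be read from a static linear program. Constraint (4) also identifies the source of the loss. A kidney is hard to place when it is rare for its intended recipient and worse than almost everything else the plan would give her.

## Appendix. Main Proofs

### Proof of Theorem 1(i)

Given $Y_i=y$, the kidney received by patient $i$ has $P$-density
$$\varphi_i(y,x)=n\int_0^1E[g_i(t,x)\mid Y_i=y]\,dt.$$
By (1), the bound $g_i\le1$, and Jensen's inequality,
$$(c-R(y,x))\,E[g_i(t,x)\mid Y_i=y]\le E[g_i(t,x)(c-U_i(t))\mid Y_i=y]\le E[(c-Z_i)^+\mid Y_i=y].$$
Integrate over $t$, multiply by $n$, and average over $i$. This shows that $\varphi=n^{-1}\sum_i\varphi_i$ satisfies (4) with $k=n$, for almost every $(y,x)$ and all rational $c$, hence for all $c$.

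Constraint (3) holds almost everywhere because each patient receives at most one kidney and $\sum_ig_i\le1$. Setting $\varphi=0$ on the exceptional sets makes it feasible, since lowering $\varphi$ raises $G_y$. Its objective equals the value of the policy. □

### Proof of Theorem 1(ii)

**Preliminaries.** Fix an integer $L\ge2$ such that $\beta=1/(2L+2)$ satisfies $2\beta<\varepsilon$. The letter $C$ denotes constants that depend only on $L$ and, where relevant, on a moment order $p$. We may assume that $n$ exceeds such a constant, since otherwise (5) holds after enlarging $C_\varepsilon$. Put
$$\gamma=\frac1{40\ln n},\qquad\theta=2\gamma^2,\qquad\Lambda=1+\log_2n,\qquad H=\frac{2\Lambda}{\theta}=O(\ln^3n).$$

**Ladders.** A *ladder* is a finite-state, continuous-time Markov chain with a specified initial distribution. State $j$ has a number $u_j\in[0,1]$ and a *claim* $f_j:\mathcal X\to[0,\infty)$. In state $j$, the patient moves by lottery to state $h$ at rate $\lambda_{jh}$, and she exits with a kidney in $dx$ at rate $f_j(x)P(dx)$. State $0$, dismissal, is absorbing and has $u_0=0$ and $f_0=0$. After an exit the claim is zero.

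**Lemma 1.** *Let $\varphi$ be feasible for $\mathrm{LP}(k)$, and let $\psi=(1-1/n)\,\varphi\,1_{\{R\ge1/n\}}$. For each $y$ there is a ladder, measurable in $y$, with these properties.*

(a) *The expected claim on $x$ at time $\tau$ is $e^{-\tau}\psi(y,x)$.*

(b) *In every state, $f_j\le2k/\theta$ and $\int f_j\,dP\le2/\theta$.*

(c) *In every state, $R(y,x)\ge u_j$ whenever $f_j(x)>0$, and*
$$2\int(R(y,x)-u_j)f_j(x)\,P(dx)+\sum_h\lambda_{jh}(u_h-u_j)\le0.$$

**Proof.** *Step 1: a quantile bound.* Since $\psi\le\varphi$, the plan $\psi$ is feasible. Fix $y$ and let $Z$ be the reward under $\psi$. Then $\Pr(Z=0)\ge1/n$, and $Z$ has no mass in $(0,1/n)$. Let $F$ be its distribution function, $\zeta$ its quantile function, and $G(r)=E(r-Z)^+$. Define
$$q(r)=\max\Big\{q\in[0,1]:\int_0^q(\zeta(w)-r)\,dw\le0\Big\}.$$
The function $q$ is nondecreasing and right-continuous, and $q\ge F$. We claim that
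$$\psi(y,x)\le k\,q(R(y,x)).\tag{6}$$

It suffices to consider $r=R(y,x)\ge1/n$. If $q(r)=1$, let $c\to\infty$ in (4). If $q(r)<1$, then $\zeta$ has average exactly $r$ on $(0,q(r))$. Because $\zeta$ vanishes on $(0,1/n)$, the number $c=\zeta(q(r))$ exceeds $r$. Moreover,
$$G(c)=\int_0^{q(r)}(c-\zeta(w))\,dw=q(r)(c-r),$$
so (4) gives (6).

*Step 2: the bands.* The product $\Psi=FGq$ is nondecreasing and right-continuous, with $\Psi(1/n)\ge n^{-4}$ and $\Psi(1)\le1$. Set $u_1=1/n$ and
$$u_{j+1}=\inf\{r\in[u_j,1]:\Psi(r)\ge(1+\gamma)\Psi(u_j)\},$$
where $\inf\emptyset=\infty$. Let $J$ be the last index with $u_J<\infty$. Then $J\le1+8\ln n/\gamma$, so
$$\theta J\le2\gamma^2+16\gamma\ln n\le1/2.$$

Let $B_0=\{0\}$, let $B_j=[u_j,u_{j+1})\cap[0,1]$ for $1\le j\le J$, and put $m_j=\Pr(Z\in B_j)$. For $j\ge1$, each of $F$, $G$, and $q$ stays within a factor $1+\gamma$ of its value at $u_j$ throughout $B_j$. For $r\in B_j$, this gives
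$$(r-u_j)F(u_j)\le G(r)-G(u_j)\le\gamma G(u_j).$$
It also gives $\Pr(Z\in B_j,\ Z>u_j)\le\gamma F(u_j)$. Therefore
$$E[(Z-u_j)1_{\{Z\in B_j\}}]\le\gamma^2G(u_j),\qquad m_j\le2q(u_j).\tag{7}$$

*Step 3: the rates.* For $1\le j\le J$ and $0\le h\le J$, put
$$o_j=\theta q(u_j),\qquad d_{jh}=\theta\Big(\mathrm{Leb}\{w<q(u_j):\zeta(w)\in B_h\}+m_h1_{\{h<j\}}\Big),$$
$$f_j(x)=\psi(y,x)1_{\{R(y,x)\in B_j\}}/o_j,\qquad\lambda_{jh}=d_{jh}/o_j.$$
A move from $j$ to itself has no effect. Part (b) follows from (6) and (7).

Every point of $B_h$ is at least $u_h$. Hence
$$\sum_hd_{jh}(u_h-u_j)\le\theta\int_0^{q(u_j)}(\zeta(w)-u_j)\,dw+\theta E[(Z-u_j)1_{\{Z<u_j\}}]\le-2\gamma^2G(u_j).$$
Together with (7), this proves (c) for these states.

*Step 4: the initial distribution.* Let $d_j^{\rm out}=\sum_hd_{jh}$ and $d_h^{\rm in}=\sum_jd_{jh}$. Then $d_j^{\rm out}\ge o_j$ and $d_h^{\rm in}\le2\theta Jm_h\le m_h$.

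Add a standby state $*$ with $u_*=1$ and $f_*=0$. It satisfies (b) and (c) for any lottery rates. Put $o_*=1-\sum_{j=1}^Jo_j\ge1/2$, and set
$$o_*\lambda_{*0}=m_0-d_0^{\rm in},\qquad o_*\lambda_{*h}=m_h-d_h^{\rm in}+d_h^{\rm out}-o_h\quad(1\le h\le J).$$
These rates are nonnegative and sum to one.

Start the chain in the distribution $(o_*,o_1,\dots,o_J)$. Under this distribution, the net flow into state $h\in\{1,\dots,J\}$ is
$$o_*\lambda_{*h}+d_h^{\rm in}-d_h^{\rm out}-m_h=-o_h,$$
and the net flow into $*$ is $-o_*$. By the forward equation, the probability of state $h$ at time $\tau$ is $e^{-\tau}o_h$. Since $\sum_jo_jf_j=\psi(y,\cdot)$, part (a) follows. □

**Scheduling.** Split the patients by index into groups $I_1,\dots,I_L$. For $l\ge2$, group $l$ has $n_l=\lfloor n^{1-(l-1)\beta}\rfloor$ members, and group $1$ has the remaining $n_1$. Put $k_l=n^{1-2(l+1)\beta}$. Then $k_L=1$ and
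$$\sqrt{nk_l}\le2n^{-\beta}n_{l+1}\quad(l<L),\qquad n_l/n\le n^{2\beta}\sqrt{k_l/n}\quad(l\le L).\tag{8}$$

For each $k\in\{1,2,4,\dots\}$, choose a feasible plan for $\mathrm{LP}(k)$ with objective at least $S(k)-1/n$. Let $\psi_k$ be its modification in Lemma 1. The objective of $\psi_k$ is at least $S(k)-3/n$.

Write $s=1-t$ for the time remaining. Each patient $i\in I_l$ independently draws $\sigma_i$, which equals $1$ with probability $1/\Lambda$ and is otherwise uniform on $(0,1)$. Put $\kappa_i=\sigma_ik_l/(2H)$.

- If $\kappa_i<1$, she is dismissed, and we set $S_i=0$.
- Otherwise, let $k$ be the largest power of two not exceeding $\kappa_i$, and set $S_i=S(k)$. She runs the ladder for $\psi_k$ and $Y_i$ at speed $\Lambda/s$ while $\sigma_i/2\le s\le\sigma_i$. If she is still waiting after that, she is dismissed.

Let $\omega=(t,x)$ and $\mu=dt\otimes P$. Let $a_i(\omega)$ be $\Lambda/s$ times her claim on $x$ just before time $t$, and zero outside her time window. By Lemma 1(b), on every path,
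$$0\le a_i\le k_l,\qquad\int a_i\,d\mu\le H.\tag{9}$$

Let $E^\circ$ denote expectation when the ladder runs without any correction. Its internal time is $\Lambda\ln(\sigma_i/s)$. By Lemma 1(a), within the window,
$$E^\circ[a_i(\omega)\mid Y_i,\sigma_i]=\Lambda s^{\Lambda-1}\sigma_i^{-\Lambda}\,\psi_k(Y_i,x).$$
Using (3) to average over $Y_i$, we obtain
$$\rho_l(\omega):=E^\circ a_i(\omega)\le s^{\Lambda-1}+(\Lambda-1)s^{\Lambda-1}\int_s^1\sigma^{-\Lambda}\,d\sigma=1.\tag{10}$$
The factor $\Lambda s^{\Lambda-1}\sigma_i^{-\Lambda}$ integrates to $1-2^{-\Lambda}$ over the window, so
$$E^\circ\int R(Y_i,x)\,a_i\,d\mu\ge E[S_i]-4/n.\tag{11}$$

**The Policy.** Set $e_0=0$. For $l=1,\dots,L$ in turn, let $z_l(\omega)$ be $e_{l-1}(\omega)/n_l$ truncated to the interval $[-1/(4H),1/(4H)]$. For $i\in I_l$, define
$$M_i(t)=1+\int_{[0,t)\times\mathcal X}a_iz_l\,d\mu,\qquad b_i(\omega)=a_i(\omega)\Big(1-\frac{z_l(\omega)}{M_i(t)}\Big),$$
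and then put
$$e_l=e_{l-1}+\sum_{i\in I_l}b_i-n_l\big(\rho_l+(1-\rho_l)z_l\big).\tag{12}$$
All these quantities are predictable. By (9), $M_i\in[3/4,5/4]$ and $0\le b_i\le2a_i$.

A kidney $x$ arriving at time $t$ is offered to patient $i$ with probability
$$g_i(\omega)=\frac{b_i(\omega)}{\max\{n,\sum_jb_j(\omega)\}}.$$
If she accepts, she exits. If she refuses, nothing is recorded. The ladder lotteries run as scheduled. In addition, a further lottery makes her exit without a kidney at rate $\int(b_i-ng_i)\,dP$. When offers are accepted, her total exit rate is therefore exactly $\int b_i\,dP$.

**Lemma 2.** *This policy is refusal-proof and satisfies (1).*

**Proof.** Fix arbitrary strategies for all patients. Let $V_t$ equal $1$ before patient $i$ starts, $u_j$ while she is in state $j$, her reward after a transplant, and $0$ after she leaves without one.

Offers reach her at intensity $ng_i\le2a_i$. Accepting an offer raises $V$ by $R-u_j\ge0$, and refusing leaves $V$ unchanged. By Lemma 1(c), offers and ladder lotteries together give $V$ a nonpositive drift. No other event raises $V$. Thus $V$ is a bounded supermartingale with $V_1=Z_i$.

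It follows that in state $j$, just before an offer or just after refusing one, she can expect at most $u_j$. Every kidney offered in that state is worth at least $u_j$. □

**Fluctuations.** From now on, all offers are accepted. The transition rates of a patient in $I_l$ depend only on her own type, start time, and path, and on those of the earlier groups. Intensities determine the law of a multivariate point process (Jacod 1975). We may therefore generate the paths group by group, with independent randomness for each patient.

Let $E_l$ denote conditional expectation given all the data of groups $1,\dots,l-1$. Under this conditioning, $z_l$ is a fixed function and the members of $I_l$ are independent.

**Lemma 3.** *For $i\in I_l$ and bounded measurable $h$,*
$$E_l[h(Y_i)\,b_i(\omega)]=E^\circ\big[h(Y_i)\,a_i(\omega)\,(M_i(t)-z_l(\omega))\big],\tag{13}$$
*where $z_l$ is held fixed on the right.*

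**Proof.** The corrected and uncorrected ladders differ only in their exit rates. On paths that have not exited before time $t$, the likelihood ratio is
$$\exp\int_{[0,t)\times\mathcal X}(a_i-b_i)\,d\mu=\exp\int_0^t\frac{M_i'(t')}{M_i(t')}\,dt'=M_i(t).$$
On all other paths, $a_i(\omega)=b_i(\omega)=0$. Finally, $M_ib_i=a_i(M_i-z_l)$. □

The right side of (13) is affine in $z_l$, which is the purpose of the factor $M_i$. Define the deterministic kernel
$$K_l(\omega,\omega')=E^\circ[a_i(\omega)a_i(\omega')]\,1_{\{t'<t\}},\qquad i\in I_l,$$
and use the same symbol for its integral operator with respect to $\mu$. By (9) and (10), $0\le K_l\le k_l$, and its integral in either variable is at most $H$. Equation (13) gives
$$E_lb_i=\rho_l(1-z_l)+K_lz_l,\qquad E_lb_i\le2.$$

Put $\xi_l=\sum_{i\in I_l}(b_i-E_lb_i)$, and let $r_l=e_{l-1}-n_lz_l$ be the truncation error. Substituting into (12) gives
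$$e_l=K_le_{l-1}+\xi_l+r_l-K_lr_l.$$
Iterating, with an empty product read as the identity,
$$e_l=\sum_{j=1}^lK_l\cdots K_{j+1}\,(\xi_j+r_j-K_jr_j).\tag{14}$$

For a random function $f$, write $\|f\|_p=\sup_\omega(E|f(\omega)|^p)^{1/p}$. Minkowski's inequality gives $\|K_lf\|_p\le H\|f\|_p$.

**Lemma 4.** *For every $p\ge2$ and $1\le l\le L$,*
$$\|e_l\|_p\le CH^{L+1}\sqrt{nk_l},\qquad\|r_l\|_p\le C.$$

**Proof.** We use the following consequence of Rosenthal's (1970) inequality. If the $T_i\in[0,A]$ are independent and $\sum_iET_i\le B$, then $\sum_i(T_i-ET_i)$ has $L^p$ norm at most $C_p(\sqrt{AB}+A)$.

Apply this conditionally to $T_i=b_i(\omega)$ for $i\in I_l$, with $A=2k_l$ and $B=2n$. Since $k_l\le n$, it gives $\|\xi_l\|_p\le C\sqrt{nk_l}$.

For $j<l$ and fixed $\omega$, we have $(K_l\cdots K_{j+1}\xi_j)(\omega)=\int\chi\,\xi_j\,d\mu$ for a deterministic function $\chi\ge0$. The kernel bounds give $\chi\le k_lH^L$ and $\int\chi\,d\mu\le H^L$. Apply the inequality conditionally to $T_i=\int\chi b_i\,d\mu$ for $i\in I_j$, with $A=2k_lH^{L+1}$ and $B=2nH^L$. This gives
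$$\|K_l\cdots K_{j+1}\xi_j\|_p\le CH^{L+1}\sqrt{nk_l}.$$
Note that this bound involves $k_l$ rather than the larger $k_j$.

Now induct on $l$, for all $p$ simultaneously, starting from $r_1=0$. The bounds on $r_1,\dots,r_l$ and equation (14) give the bound on $e_l$. If $l<L$, then for any positive integer $m$,
$$|r_{l+1}|\le|e_l|\,1_{\{|e_l|>n_{l+1}/(4H)\}}\le|e_l|^{m+1}(4H/n_{l+1})^m.$$
Use the bound on $e_l$ at order $p(m+1)$, together with (8), to obtain
$$\|r_{l+1}\|_p\le CH^{(L+2)(m+1)}n^{1-m\beta}.$$
With $m=2/\beta$, the right side is bounded, because $H=O(\ln^3n)$. □

**The Value of the Policy.** Since $\rho_l+(1-\rho_l)z_l\le1$, summing (12) over $l$ gives $\sum_ib_i\le n+e_L$. Hence
$$\sum_i(b_i-ng_i)=\Big(\sum_ib_i-n\Big)^+\le|e_L|.$$
By Lemma 4 and $k_L=1$,
$$nW=\sum_iE\int R(Y_i,x)\,ng_i\,d\mu\ \ge\ \sum_iE\int R(Y_i,x)\,b_i\,d\mu-CH^{L+1}\sqrt n.\tag{15}$$

Each $\xi_j$ has mean zero. Thus (14) and Lemma 4 give $\sup_\omega|Ee_l|\le CH^L$, and so $n_l\sup_\omega|Ez_l|\le CH^L$. Because (13) is affine in $z_l$, for $i\in I_l$ we have
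$$\Big|E\int R\,b_i\,d\mu-E^\circ\int R\,a_i\,d\mu\Big|\le(H+1)\sup_\omega|Ez_l|\le CH^{L+1}/n_l.$$
Combining this with (11) and (15) yields
$$v-W\le\frac1n\sum_iE[v-S_i]+CH^{L+1}n^{-1/2}.\tag{16}$$

Let $D$ be the maximum appearing in (5). Then $v-S_i\le D\sqrt{2n/\kappa_i}$. For $\kappa_i\ge1$, this holds because the chosen power of two lies in $[1,n]$ and is at least $\kappa_i/2$. For $\kappa_i<1$, it holds because $v\le1\le D\sqrt n$.

Since $E\sigma_i^{-1/2}\le2$, each patient in $I_l$ has $E[v-S_i]\le4D\sqrt{Hn/k_l}$. By (8) and (16),
$$v-W\le\big(4L\sqrt H\,n^{2\beta}+CH^{L+1}\big)D\le C_\varepsilon n^\varepsilon D.\qquad\square$$

### Proof of Corollary 1

**Lemma 5.** *For integers $m\ge1$ and $\eta\in(0,1]$, we have $S(m/\eta)\ge(1-\eta)W_{\rm ph}(m)$.*

**Proof.** Let $\pi$ be $1/m$ times the expected counting measure of the pairs matched with perfect hindsight at size $m$. Its marginals are at most $Q$ and $P$. The expected counting measure of all patient–kidney pairs is $m^2Q\otimes P$, so $\pi$ has density at most $m$ with respect to $Q\otimes P$.

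Take a version of this density that satisfies these bounds everywhere, and let $\varphi$ be $1-\eta$ times it. Then $G_y(c)\ge\eta c$, and therefore
$$(c-R)\varphi\le cm\le(m/\eta)G_y(c).\qquad\square$$

Lemma 5 gives $W_{\rm ph}(m)\le\sup_kS(k)$ for every $m$. Since $S$ is nondecreasing, (5) with $v=S(k_0)$ gives
$$W_{\rm sb}(n)\ge S(k_0)-C_\varepsilon n^\varepsilon\sqrt{k_0/n}.$$
Take $\varepsilon<1/2$, let $n\to\infty$, and then let $k_0\to\infty$. Both $W_{\rm sb}(n)$ and $W_{\rm ph}(n)$ converge to $\sup_kS(k)$.

Theorem 1(i) gives $\mathsf e(\Delta_{\rm sb})\le\mathsf e(\Gamma)$. Conversely, suppose that $\Gamma(k)=O(k^{-a})$ with $0\le a\le1/2$. For $v=V^*$, the maximum in (5) is then $O(n^{-a})$, so $\mathsf e(\Delta_{\rm sb})\ge a$. □

### Proof of Theorem 2

**Part (i).** Apply Lemma 5 with $m=\lfloor k^{1/(1+\alpha)}\rfloor$ and $\eta=m/k$. It gives
$$\Gamma(k)\le\Delta_{\rm ph}(m)+\eta=O(k^{-\alpha/(1+\alpha)}).$$
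Since $\alpha/(1+\alpha)\le1/2$, Corollary 1 applies.

**Part (ii), With Choice.** Use the market of Table 1. In any plan, let $\ell_j$ be the probability that a patient of type $A_j$ receives a class-$j$ kidney, and let $\nu_j$ be the probability that her reward is zero. Then $w_j\ell_j\le p_j$.

Each standard kidney that is used earns $3/4$, plus $1/4$ if its recipient is special. The objective is therefore at most
$$\frac38+\frac14\sum_jw_j(1-\ell_j-\nu_j)+\frac12\sum_jw_j\ell_j=\frac7{16}+\frac14\sum_jw_j(\ell_j-\nu_j).$$
Without constraint (4), one can take $\ell_j=p_j/w_j$ and $\nu_j=0$ and use every standard kidney. Hence $V^*=7/16+\sum_jp_j/4$.

In $\mathrm{LP}(n)$, apply (4) with $c=1$ to type $A_j$ and class $j$. It reads
$$\ell_j\le np_j(2\nu_j+\ell_j).$$
Put $w=n^{-1/(1+\alpha)}$. If $w_j\le w$, then $np_j\le1/4$, and so $\ell_j\le\nu_j$. Consequently,
$$\Delta_{\rm sb}(n)\ge\Gamma(n)\ge\frac1{16}\sum_{j:\,w_j\le w}w_j^{1+\alpha}.$$
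The first index $j_0$ with $w_{j_0}\le w$ has order $1/(w\ln^2n)$, and $w_j$ has order $w$ for $j_0\le j\le2j_0$. The sum is therefore at least a constant times $w^\alpha/\ln^2n$.

**Part (ii), Without Choice.** Give each special patient an independent release time, uniform on $[0,1]$, and allocate as follows.

- A class-$j$ kidney goes to the unmatched, unreleased $A_j$ patient with the earliest release time, if there is one.
- A standard kidney goes to a released, unmatched special patient if there is one, and otherwise to an unmatched $B$ patient if there is one.

By the same accounting as above, $n\Delta_{\rm fb}(n)$ is at most the expected total number of unused standard kidneys, unused marginal kidneys, and unmatched special patients.

*Standard kidneys.* The number unused is at most the positive part of the difference between a Poisson$(n/2)$ variable and an independent Binomial$(n,3/4)$ variable. Its expectation is $O(1)$.

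*Marginal kidneys.* Let $N_s$ count the class-$j$ arrivals in $[1-s,1]$, and let $T_s$ count the $A_j$ release times there. Let $t_0$ be the latest release time of an $A_j$ patient who receives no marginal kidney, or $0$ if there is none. Every class-$j$ kidney arriving before $t_0$ is used by a patient released before $t_0$. Every $A_j$ patient released after $t_0$ receives one arriving after $t_0$. Thus the number unused is at most $\max_s(N_s-T_s)$.

This maximum is at most the number of jump points $s$ of $N$ at which $N_s>T_s$. Since $p_j\le w_j/4$,
$$\Pr(N_s\ge T_s)\le E\,2^{N_s-T_s}=e^{np_js}(1-w_js/2)^n\le e^{-nw_js/4}.$$
The expected number unused is therefore at most
$$np_j\int_0^1\Pr(N_s\ge T_s)\,ds\le np_j\min\Big\{1,\frac4{nw_j}\Big\}\le4np_j(nw_j)^{-\alpha}=n^{1-\alpha}w_j.$$
Summing over $j$ gives $n^{1-\alpha}/4$.

*Special patients.* Now let $T_s$ count all release times in $[1-s,1]$, and let $N_s$ count the standard kidneys there. After the last moment at which no released patient was waiting, every standard kidney goes to a special patient. So at most $\max_s(T_s-N_s)$ special patients remain unmatched.

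Conditioning on one patient's release at $1-s$ leaves a Binomial$(n-1,s/4)$ count $T'_s$ of the others. The same argument bounds the expected maximum by
$$\frac n4\int_0^1E\,(3/2)^{T'_s-N_s}\,ds\le\frac n4\int_0^1e^{-ns/24}\,ds\le6.$$

Altogether, $n\Delta_{\rm fb}(n)=O(n^{1-\alpha})$. □

### Proof of Theorem 3

Let $k\ge2$, $J=\lceil\log_2k\rceil$, and $\eta_0=(J/k)^{1/d}\le1$. Define weights $v_0=2^{-J}$ and $v_j=2^{j-1-J}$ for $1\le j\le J$. They sum to one and satisfy
$$v_j=v_0+\dots+v_{j-1}\qquad(j\ge1).$$
Fix any coupling $\pi$ of $Q$ and $P$. We remove pieces from $\pi$ and replace each by a plan that satisfies (4).

**One Piece.** Suppose that a cell at scale $\eta$ carries at least $J/k$ of the remaining measure. Choose $y_0$ in the cell and a submeasure of mass $J/k$ over it. Divide this submeasure into $\pi_1,\dots,\pi_J$, each of mass $1/k$, in increasing order of $R(y_0,x)$, splitting ties proportionally. Remove
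$$\tau=v_0\pi_1+\sum_{j=1}^Jv_j\pi_j.$$
This has mass $1/k$, and it can be removed because the coefficient of each $\pi_j$ is at most one.

Let $f_j$ be the $P$-density of the kidney marginal of $k\pi_j$. Each $f_j$ is a probability density. We may choose versions such that $\sum_jf_j\le k$ everywhere and the sets $\{f_j>0\}$ are ordered by $R(y_0,\cdot)$.

Give each patient in the patient marginal of $\tau$ the following lottery. Draw index $j$ with probability $v_j$. If $j=0$, she receives nothing. Otherwise, draw $x$ from $f_j$ and give it to her with probability $(1-2\eta/R(y,x))^+$, read as zero when $R(y,x)=0$. Call the resulting density $\varphi_\tau(y,x)$, and let $G_y^\tau$ be its shortfall function.

To verify (4), fix $x$ with $\varphi_\tau(y,x)>0$, and let $j$ be the largest index with $f_j(x)>0$. Then $\varphi_\tau(y,x)\le kv_j$. A kidney $x'$ drawn under a smaller index has $R(y,x')\le R(y,x)+2\eta$. Given that draw, the expected reward is
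$$(R(y,x')-2\eta)^+\le R(y,x).$$
Smaller indices, including $0$, have total probability $v_j$. By Jensen's inequality,
$$G_y^\tau(c)\ge v_j\,(c-R(y,x))^+,$$
which proves (4) for this lottery.

Put $\bar R=\sum_{j\ge1}v_j\int R(y_0,x)f_j(x)\,P(dx)$. Per unit of mass, $\tau$ earns at most $\bar R+\eta+v_0$, while the lottery earns at least $\bar R-3\eta$. The loss per unit of mass is at most $4\eta+1/k$.

**All Scales.** Use the scales $\eta_h=\min\{1,2^h\eta_0\}$ for $h=0,1,\dots$, ending at the first that equals $1$. At each scale, remove pieces until no cell carries mass $J/k$. There are at most $k$ removals in all.

Let $\varphi$ be the sum of the $\varphi_\tau$, each weighted by the $Q$-density of the patient marginal of $\tau$. Patients who are not covered receive nothing. Since the pieces sum to at most $\pi$, constraint (3) holds. Constraint (4) is preserved by mixtures, so $\varphi$ is feasible for $\mathrm{LP}(k)$.

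After scale $h$, the remaining mass is at most $A\eta_h^{-d}J/k=A(\eta_0/\eta_h)^d$. This bounds the mass removed at the next scale. The total loss relative to $\pi$ is therefore at most
$$4\eta_0+8A\eta_0\sum_{h\ge0}2^{-h(d-1)}+\frac1k+\frac{AJ}k=O(\eta_0).$$
The bound does not depend on $\pi$, so $\Gamma(k)=O((\ln k/k)^{1/d})$. Corollary 1 gives the bound on $\Delta_{\rm sb}$.

**Sharpness.** Let $P$ and $Q$ be uniform on $[0,1]^d$, and let $R(y,x)=1-\|y-x\|_\infty$. Then $V^*=1$. Put $r=\tfrac12(2n)^{-1/d}$. The probability that any kidney arrives within distance $r$ of a given patient is at most $n(2r)^d=1/2$. Hence $\Delta_{\rm ph}(n)\ge r/2$. □

## References

Agarwal, N., I. Ashlagi, M. A. Rees, P. Somaini, D. Waldinger. 2021. Equilibrium allocations under alternative waitlist designs: Evidence from deceased donor kidneys. *Econometrica* **89** 37–76.

Ajtai, M., J. Komlós, G. Tusnády. 1984. On optimal matchings. *Combinatorica* **4** 259–264.

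Alaei, S. 2014. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM J. Comput.* **43** 930–972.

Ata, B., Y. Ding, S. Zenios. 2021. An achievable-region-based approach for kidney allocation policy design with endogenous patient choice. *Manufacturing Service Oper. Management* **23** 36–54.

Blackwell, D., L. E. Dubins. 1963. A converse to the dominated convergence theorem. *Illinois J. Math.* **7** 508–514.

Castro, F., H. Ma, H. Nazerzadeh, C. Yan. 2021. Randomized FIFO mechanisms. arXiv:2111.10706.

Chen, Y., Y. Kanoria, A. Kumar, W. Zhang. 2026. Feature-based dynamic matching. *Oper. Res.* doi:10.1287/opre.2024.0730.

Derman, C., G. J. Lieberman, S. M. Ross. 1972. A sequential stochastic assignment problem. *Management Sci.* **18** 349–355.

Hassin, R. 1985. On the optimality of first come last served queues. *Econometrica* **53** 201–202.

Jacod, J. 1975. Multivariate point processes: Predictable projection, Radon–Nikodym derivatives, representation of martingales. *Z. Wahrsch. Verw. Gebiete* **31** 235–253.

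Kanoria, Y. 2021. Dynamic spatial matching. arXiv:2105.07329.

Korman, J., R. J. McCann. 2015. Optimal transportation with capacity constraints. *Trans. Amer. Math. Soc.* **367** 1501–1521.

Rosenthal, H. P. 1970. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.* **8** 273–303.

Shi, P., J. Yin. 2022. Eliminating waste in cadaveric organ allocation. Working paper, University of Southern California.

Su, X., S. A. Zenios. 2004. Patient choice in kidney allocation: The role of the queueing discipline. *Manufacturing Service Oper. Management* **6** 280–301.

Su, X., S. A. Zenios. 2005. Patient choice in kidney allocation: A sequential stochastic assignment model. *Oper. Res.* **53** 443–455.

Zilberstein, I., I. Anagnostides, Z. W. Sollie, A. Kilic, T. Sandholm. 2026. Near-optimal dynamic matching via coarsening with application to heart transplantation. arXiv:2602.04989.
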